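\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the price of orthogonality in\\ nonnegative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of the fit of a rank-$K$ nonnegative matrix factorization (NMF) can always be retained by a clustering. With no assumption on the nonnegative data, the worst-case loss in explained energy is a factor $\Theta(K^{2/3})$, whether one clusters the items, the features, or both. It is $\Theta(K^{1/2})$ for exactly factorizable data. For the singular value decomposition the loss is $\Theta(K/\log K)$ when one side is clustered and $\Theta(K)$ when both are. In the worst case, NMF is therefore a polynomially tighter relaxation of clustering than the spectral one.
\end{abstract}

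\section{Introduction}
Let $A=[a_1,\ldots,a_N]\in\mathbb{R}_+^{M\times N}$ be a feature-by-item matrix. An NMF of rank $K$ is an approximation
\begin{equation}
A\approx BC,\qquad B\in\mathbb{R}_+^{M\times K},\quad C\in\mathbb{R}_+^{K\times N}.
\end{equation}
We call $A$ \emph{factorizable} if equality can be achieved.

Orthogonal nonnegative vectors have disjoint supports. Orthogonal rows in $C$ thus describe a clustering of the items, and orthogonal columns in $B$ a clustering of the features. The standard NMF has neither constraint, yet it clusters well in experiments \cite{Xu,Kim}. Mirzal and Furukawa \cite{MF} compared the four ways of imposing or omitting the two constraints, and argued that all four approximately optimize the ratio association objective. Their argument is qualitative and gives no bound on the approximation.

We ask how far apart these four problems can be. The ratio of their residual errors says nothing, since it is infinite for a factorizable matrix with $K+1$ pairwise nonparallel columns. We compare instead the \emph{explained energy} $\|A\|_F^2-\|A-BC\|_F^2$, which is the quantity that ratio association maximizes. The \emph{price of orthogonality} is the largest possible ratio between the energy explained by the best rank-$K$ model and by the best clustering into $L$ clusters. It is trivially at most $K$.

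Table~\ref{tab} gives the answer up to absolute constants, together with the answer for the singular value decomposition (SVD). The upper bounds for NMF come from rounding an arbitrary pair $(B,C)$, which need not be optimal or stationary.

\begin{table}[h]
\centering
\caption{Order of the price of orthogonality. In the last column, $K\le L\le e^{K/e}$ and $h=K/\ln L$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Orthogonal factors & both & one & one\\
Clusters & any $L\ge K$ & $L=K$ & $L$\\ \hline
SVD & $K$ & $K/\ln K$ & $h$\\
NMF & $K^{2/3}$ & $K^{2/3}$ & $(h\ln h)^{2/3}$\\
NMF, factorizable $A$ & $K^{1/2}$ & $K^{1/2}$ & $(h\ln h)^{1/2}$
\end{tabular}
\end{table}

\section{Price of orthogonality in NMF}
Throughout, $K\ge3$ and $A\ne0$. Inequalities between vectors or matrices are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\langle A,X\rangle=\mathrm{tr}(A^TX)$. The energy explained by a matrix $X\ne0$ is
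\[
\mathcal{E}(X)=\|A\|_F^2-\min_\tau\|A-\tau X\|_F^2=\frac{\langle A,X\rangle^2}{\|X\|_F^2}.
\]
Following the lettering of \cite{MF}, let $E_a(L),\ldots,E_d(L)$ be the suprema of $\mathcal{E}(BC)$ over $B,C\ge0$ with inner dimension $L$, when (a) $B^TB$ and $CC^T$ are diagonal, (b) $CC^T$ is diagonal, (c) $B^TB$ is diagonal, and (d) nothing more is required. As in \cite{CH}, the lengths of the orthogonal vectors are free, so that (a) does not fix the scale of $BC$. We omit the argument when $L=K$.

Let $E_s$ be the sum of the $K$ largest squared singular values of $A$. The leading singular vectors can be chosen nonnegative, so
\begin{equation}\label{chain}
\|A\|_2^2\le E_a\le E_b,\,E_c\le E_d\le E_s\le K\|A\|_2^2 .
\end{equation}
Solving for the remaining coefficients by least squares gives the familiar formulas (cf.~\cite{DLPP,Pompili})
\begin{align}
E_a(L)&=\max\sum_l(p_l^TAq_l)^2,\label{Ea}\\
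E_b(L)&=\max\sum_l\|Aq_l\|^2=\max\sum_l\|A_{T_l}\|_2^2\label{Eb}\\
&=\max\sum_n\max_l\,(z_l^Ta_n)^2.\label{centers}
\end{align}
Here $l$ takes at most $L$ values, $(p_l)$ and $(q_l)$ are nonnegative orthonormal systems, $(T_l)$ is a partition of the items, and $A_T$ consists of the columns in $T$. The \emph{centers} $z_l$ are arbitrary nonnegative unit vectors. Eq.~\eqref{Eb} is ratio association on $A^TA$ in the sense of \cite{MF}.

From now on, $X$ denotes a nonzero product $BC$ with $B,C\ge0$ and inner dimension $K$. We write it as
\[
X=\sum_{k=1}^K w_ku_kv_k^T,
\]
with $w_k\ge0$ and nonnegative unit vectors $u_k,v_k$. The cross terms of $\|X\|_F^2$ are nonnegative, so, as observed in \cite{FP},
\begin{equation}\label{weights}
\sum_kw_k^2\le\|X\|_F^2,\qquad \sum_kw_k\le\sqrt K\,\|X\|_F .
\end{equation}

The lower bounds all come from the biased cube. For $0<\alpha<1$, let $\mu_\alpha$ be the product measure on $\{0,1\}^K$ in which each bit is $1$ with probability $\alpha/(1+\alpha)$. Put $\chi_\alpha(1)=\alpha^{-1/2}$ and $\chi_\alpha(0)=-\alpha^{1/2}$. The vectors
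\[
\psi^\alpha_S(\omega)=\sqrt{\mu_\alpha(\omega)}\prod_{k\in S}\chi_\alpha(\omega_k),\quad S\subseteq\{1,\ldots,K\},
\]
form an orthonormal basis of $\mathbb{R}^{2^K}$. The vectors
\[
\phi_k^\alpha=\psi^\alpha_{\{k\}}+\sqrt\alpha\,\psi^\alpha_\emptyset,\quad k=1,\ldots,K,
\]
are nonnegative and have Gram matrix $I+\alpha J$, where $J$ is the all-ones matrix.

We use the biased hypercontractive inequality of Lata{\l}a and Oleszkiewicz; see \cite[Theorem 2.1]{Ole}, and \cite[Chapter 10]{OD} for the dual and product forms. Let $r>2$, $r'=r/(r-1)$, $\lambda=\ln(1/\alpha)$ and $0\le\theta\le\sinh(\lambda/r)/\sinh(\lambda/r')$. The inequality states that every $q\in\mathbb{R}^{2^K}$ satisfies
\begin{equation}\label{hyper}
\sum_S\theta^{|S|}(q^T\psi_S^\alpha)^2\le\big\|q/\sqrt{\mu_\alpha}\big\|_{L^{r'}(\mu_\alpha)}^2 .
\end{equation}
We need only the following standard consequence.

\begin{lemma}\label{sse}
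Let $0<t<1$ and $0\le\theta\le\alpha^{1-t}-\alpha$. If a unit vector $q$ is supported on $T$, then
\[
\sum_S\theta^{|S|}(q^T\psi_S^\alpha)^2\le\mu_\alpha(T)^{1-t}.
\]
\end{lemma}
\begin{IEEEproof}
For $r=2/t$,
\[
\frac{\sinh(\lambda/r)}{\sinh(\lambda/r')}=\frac{1-\alpha^t}{\alpha^{t-1}-\alpha}\ge\alpha^{1-t}-\alpha .
\]
By H\"older's inequality, the right side of \eqref{hyper} is at most $\mu_\alpha(T)^{2/r'-1}=\mu_\alpha(T)^{1-t}$.
\end{IEEEproof}

\begin{lemma}\label{test}
Let $0<\beta\le\alpha<1$, $0<\rho\le\sqrt{\beta/\alpha}$ and $0<t<1$. The matrix
\[
A=\sum_S\rho^{|S|}\psi^\beta_S(\psi^\alpha_S)^T
\]
is nonnegative, with $\|A\|_2=1$ and $E_s\ge K\rho^2$. Moreover:
\begin{enumerate}
\item[(i)] If $\alpha\beta\le1/K$, then $E_d\ge K\rho^2/4$.
\item[(ii)] If $\rho^2\le\alpha^{1-t}-\alpha$, then $E_b(L)\le L^t$ for all $L$.
\item[(iii)] If $\rho^2\le(\alpha^{1-t}-\alpha)(\beta^t-\beta)$, then $E_a(L)=1$ for all $L$.
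\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The $(\omega,\omega')$ entry of $A$ is
\[
\sqrt{\mu_\beta(\omega)\mu_\alpha(\omega')}\prod_k\big(1+\rho\chi_\beta(\omega_k)\chi_\alpha(\omega'_k)\big).
\]
It is nonnegative because $\chi_\beta\chi_\alpha\ge-\sqrt{\alpha/\beta}$. The singular values are the numbers $\rho^{|S|}$, which gives the claims on $\|A\|_2$ and $E_s$.

(i) For $X=\sum_k\phi^\beta_k(\phi^\alpha_k)^T$ we have
\begin{align*}
\langle A,X\rangle&=K(\rho+\sqrt{\alpha\beta})\ge K\rho,\\
\|X\|_F^2&=\langle I+\beta J,I+\alpha J\rangle\\
&=K(1+\alpha+\beta+K\alpha\beta)\le4K.
\end{align*}

(ii) The vectors $q_l$ in \eqref{Eb} have disjoint supports $T_l$. Lemma~\ref{sse} and concavity give
\[
\sum_l\|Aq_l\|^2\le\sum_l\mu_\alpha(T_l)^{1-t}\le L^t .
\]

(iii) Let $p_l,q_l$ in \eqref{Ea} have supports $T_l',T_l$. Apply the Cauchy--Schwarz inequality to $\sum_S\rho^{|S|}(p_l^T\psi_S^\beta)(q_l^T\psi_S^\alpha)$, and then Lemma~\ref{sse} with the parameters $(\beta,1-t)$ and $(\alpha,t)$. This gives
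\begin{align*}
(p_l^TAq_l)^2&\le\mu_\beta(T'_l)^t\mu_\alpha(T_l)^{1-t}\\
&\le t\mu_\beta(T_l')+(1-t)\mu_\alpha(T_l).
\end{align*}
The sum over $l$ is at most $1=\|A\|_2^2$.
\end{IEEEproof}

\subsection{Orthogonality constraints on both $B$ and $C$}
We begin with the most demanding task, which is to cluster features and items simultaneously.

\begin{theorem}\label{both}
Every product $X$ satisfies
\begin{equation}\label{master}
\langle A,X\rangle^3\le10K\,\|A\|_2\|X\|_2\|X\|_F^2\,E_a .
\end{equation}
Hence $E_d\le(10K)^{2/3}E_a$ for all $A$, and $E_d\le(10K)^{1/2}E_a$ for factorizable $A$. Conversely, there is a matrix $A\ge0$ with $E_d\ge K^{2/3}/96$ and $E_a(L)=1$ for every $L$.
\end{theorem}
\begin{IEEEproof}
We dominate $X$ entrywise by two rank-one matrices and the mean of a random matrix of type (a).

\emph{Step 1: truncation.} Fix $\Delta>0$ and put $D=27\Delta/4$. Let $u_{ik}$ be the $i$-th entry of $u_k$, and define
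\[
s_i=\Big(\sum_ku_{ik}^2\Big)^{1/2},\qquad \bar u_k=\Big(u_k-\frac{s^Tu_k}{D}\,s\Big)_+ .
\]
Then $\|s\|^2=K$ and $s^Tu_k\ge1$. Define $s'$ and $\bar v_k$ from the $v_k$ in the same way, and let $\bar X=\sum_kw_k\bar u_k\bar v_k^T$. From $\bar u_k\le u_k\le\bar u_k+ss^Tu_k/D$ and its analogue for $v_k$ we get
\[
X\le\frac{ss^TX}{D}+\frac{Xs's'^T}{D}+\bar X .
\]
Since $A\ge0$,
\begin{equation}\label{split}
\langle A,X\rangle\le\frac{2K}{D}\|A\|_2\|X\|_2+\langle A,\bar X\rangle .
\end{equation}

We measure the overlaps that survive truncation by
\[
G_{kl}=\sum_{i:\,u_{ik}>0}(\bar u_{ik}/u_{ik})^2\,u_{il}^2\in[0,1].
\]
Use the inequality $(1-\tau)_+^2\le4/(27\tau)$, valid for $\tau>0$, with $\tau=(s^Tu_k)s_i/(Du_{ik})$. It gives
\begin{equation}\label{overlap}
\sum_lG_{kl}\le\frac{4D}{27}\sum_i\frac{s_iu_{ik}}{s^Tu_k}=\Delta .
\end{equation}
The numbers $H_{kl}$ defined in the same way from the $v_k$ obey the same bounds.

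\emph{Step 2: random assignment.} Put each $k$ into a set $\Lambda$ independently with probability $\varepsilon=\min(1,1/\Delta)$. Given $\Lambda$, feature $i$ chooses one label $k\in\Lambda$ with probability
\[
\pi_{ik}=u_{ik}^2\Big/\sum_{l\in\Lambda}u_{il}^2 ,
\]
and has no label if the denominator is zero. Set $\tilde u_{ik}=\bar u_{ik}/\pi_{ik}$ if $i$ chooses $k$, and $\tilde u_{ik}=0$ otherwise. The vectors $\tilde u_k$ have disjoint supports, and for $k\in\Lambda$,
\[
\mathbb{E}[\tilde u_k\mid\Lambda]=\bar u_k,\qquad
\mathbb{E}\big[\|\tilde u_k\|^2\mid\Lambda\big]=\sum_{l\in\Lambda}G_{kl}.
\]
Construct the $\tilde v_k$ likewise, independently given $\Lambda$. Then
\[
Y=\varepsilon^{-1}\sum_{k\in\Lambda}w_k\tilde u_k\tilde v_k^T
\]
is of type (a), and $\mathbb{E}Y=\bar X$. Also $\mathbb{E}\|Y\|_F^2=\varepsilon^{-1}\sum_kw_k^2\Gamma_k$, where
\[
\Gamma_k=\mathbb{E}\Big[\Big(\sum_{l\in\Lambda}G_{kl}\Big)\Big(\sum_{l\in\Lambda}H_{kl}\Big)\;\Big|\;k\in\Lambda\Big].
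\]
Suppose $\Delta\ge1$. By \eqref{overlap}, each of the two sums has conditional mean at most $1+\varepsilon\Delta=2$. Their conditional covariance is $\varepsilon(1-\varepsilon)\sum_{l\ne k}G_{kl}H_{kl}\le1$, so $\Gamma_k\le5$. If $\Delta<1$, then $\varepsilon=1$ and $\Gamma_k\le\Delta^2$. In both cases \eqref{weights} yields $\mathbb{E}\|Y\|_F^2\le5\Delta\|X\|_F^2$. Since $\langle A,Y\rangle\le\sqrt{E_a}\|Y\|_F$, we obtain
\begin{equation}\label{round}
\langle A,\bar X\rangle\le\sqrt{5\Delta E_a}\,\|X\|_F .
\end{equation}

\emph{Step 3: choice of $\Delta$.} By \eqref{split} and \eqref{round}, $\langle A,X\rangle\le P/\Delta+Q\sqrt\Delta$ with
\[
P=\tfrac{8}{27}K\|A\|_2\|X\|_2,\qquad Q=\sqrt{5E_a}\,\|X\|_F .
\]
The minimum over $\Delta$ is $3(PQ^2/4)^{1/3}$, which proves \eqref{master}. As $\|X\|_2\le\|X\|_F$ and $\|A\|_2^2\le E_a$, it follows that $\mathcal{E}(X)^{3/2}\le10KE_a^{3/2}$. If $A$ is factorizable, taking $X=A$ gives $\|A\|_F^4\le10KE_a^2$.

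\emph{Step 4: the converse.} In Lemma~\ref{test} take
\[
\alpha=\tfrac13K^{-1/3},\quad\beta=\alpha^2,\quad\rho^2=\alpha/8,
\]
and define $t\in(0,1)$ by $\alpha^t=1/2$. Then $\rho^2\le\beta/\alpha$, $\alpha\beta\le1/K$, and
\[
(\alpha^{1-t}-\alpha)(\beta^t-\beta)=\alpha(\tfrac14-\alpha^2)\ge\rho^2 .
\]
Parts (i) and (iii) finish the proof.
\end{IEEEproof}

In this example no co-clustering, with any number of blocks, improves on a single block. NMF nevertheless explains $\Omega(K^{2/3})$ times as much energy.

The exponent $1/2$ is stable under noise. At a Karush--Kuhn--Tucker point of the standard NMF, complementary slackness gives $\langle A,X\rangle=\|X\|_F^2$. If also $\|A-X\|_2\le\|A\|_2$, then \eqref{master} yields $\mathcal{E}(X)\le\sqrt{20K}\,E_a$.

\subsection{Orthogonality constraints on $C$}
When only the items are clustered, a deterministic rule suffices and the constant becomes $1$. The rule normalizes the columns of $B$ and reads the clusters from $B^TA$, the matrix that \cite{MF} substitutes for $C$.

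\begin{theorem}\label{one}
Given $X$, put item $n$ into a cluster $T_k$ for which $u_k^Ta_n$ is largest. Let $R=\sum_k\|A_{T_k}\|_2^2$ be the value of this partition in \eqref{Eb}. Then $\mathcal{E}(X)\le K^{2/3}R$. If $X=A$, then $\mathcal{E}(X)\le K^{1/2}R$.
\end{theorem}
\begin{IEEEproof}
Let $f_n=\max_ku_k^Ta_n$. Then
\[
\|f\|^2=\sum_k\|A_{T_k}^Tu_k\|^2\le R .
\]
Also $\|A\|_2^2\le R$, because $AA^T=\sum_kA_{T_k}A_{T_k}^T$. Put $y_k=u_k^TAv_k$. Since $0\le A^Tu_k\le f$,
\begin{equation}\label{yk}
y_k\le v_k^Tf,\qquad y_k^2\le\|A^Tu_k\|^2\le(Af)^Tu_k .
\end{equation}
Multiplying these bounds and summing gives
\[
\sum_kw_ky_k^3\le(Af)^TXf\le\|X\|_2R^{3/2}.
\]
By H\"older's inequality and \eqref{weights},
\[
\langle A,X\rangle^3\le\Big(\sum_kw_k\Big)^2\sum_kw_ky_k^3\le K\|X\|_F^2\|X\|_2R^{3/2}.
\]
Now use $\|X\|_2\le\|X\|_F$ in general, and $\|X\|_2\le\sqrt R$ if $X=A$.
\end{IEEEproof}

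The next theorem shows that no rule has a better worst-case order, and determines what additional clusters can gain.

\begin{theorem}\label{many}
Let $K\le L\le e^{K/e}$, $h=K/\ln L$ and $\Phi=h\ln h$. The supremum of $E_d/E_b(L)$ is $\Theta(\Phi^{2/3})$ over all $A\ge0$, and $\Theta(\Phi^{1/2})$ over factorizable $A$. For $L=K$ we have $K/2\le\Phi\le K$.
\end{theorem}
\begin{IEEEproof}
Since $e\le h\le K/\ln K$, we have
\begin{equation}\label{phi}
e\le\Phi\le K,\qquad \Phi\le h\ln\Phi\le2\Phi .
\end{equation}
For $L=K$, $\Phi=K(1-\ln\ln K/\ln K)\ge K/2$.

\emph{Step 1: the centers.} Let $m=\lfloor K/(6\Phi)\rfloor$. If $m=0$, both upper bounds follow from Theorem~\ref{one}. Otherwise $r=K/m$ lies in $[6\Phi,12\Phi]$, and
\[
\ln\binom{K+m}{m}\le\frac{K\ln(2er)}{r}\le\frac{K\ln(12e\Phi)}{6\Phi}\le\ln L,
\]
where we used $\ln(12e\Phi)\le4+2\ln h\le6\ln h$.

Given $X$, take as centers all normalized sums of $m$ of the $u_k$, with repetitions allowed. There are at most $\binom{K+m-1}{m}\le L-1$ of them. Add one center $z/\|z\|$, chosen below. For $a\ge0$, let $f(a)$ be the largest inner product of $a$ with a center. By \eqref{centers}, $\sum_nf(a_n)^2\le E_b(L)$.

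Write $U=[u_1,\ldots,u_K]$. For all $a,c\ge0$,
\begin{equation}\label{maurey}
a^TUc\le f(a)\sqrt{\|Uc\|^2+\|c\|_1^2/m}.
\end{equation}
This follows from Maurey's sampling argument \cite{Pisier}. For $c\ne0$, draw $k_1,\ldots,k_m$ independently from $c/\|c\|_1$, and put $\tilde x=(\|c\|_1/m)\sum_ju_{k_j}$. Then $a^T\tilde x\le f(a)\|\tilde x\|$, $\mathbb{E}\tilde x=Uc$, and $\mathbb{E}\|\tilde x\|^2\le\|Uc\|^2+\|c\|_1^2/m$.

\emph{Step 2: upper bound for general $A$.} Let $D=r^{1/3}$. Let $\xi$ minimize $\|U\xi\|^2-2\sum_k\xi_k$ over $[0,1/D]^K$. Put $z=U\xi$, which is nonzero, and $\Lambda=\{k:\xi_k=1/D\}$. The optimality conditions give $u_k^Tz\ge1$ for $k\notin\Lambda$, and $u_k^Tz\le1$ whenever $\xi_k>0$. Thus
\[
\|z\|^2=\sum_k\xi_ku_k^Tz\le K/D,\qquad\sum_{k\in\Lambda}u_k\le Dz .
\]
Let $x=Uc$ be a unit vector with $c\ge0$, so that $\sum_kc_k^2\le1$. For $\tau>0$, put $c_k'=(c_k-\tau)_+$ for $k\in\Lambda$ and $c'_k=c_k$ otherwise. Then $x\le Uc'+\tau Dz$ and $\|Uc'\|\le1$. Since $(c_k-\tau)_+\le c_k^2/(4\tau)$,
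\[
\|c'\|_1\le x^Tz+\frac1{4\tau}\le\sqrt{K/D}+\frac1{4\tau}.
\]
Applying \eqref{maurey} to $c'$ gives
\[
a^Tx\le f(a)\Big(1+\sqrt{r/D}+\frac1{4\tau\sqrt m}+\tau\sqrt{KD}\Big).
\]
For the best $\tau$, the last two terms sum to $(rD)^{1/4}=r^{1/3}$. Hence the columns $x_n$ of $X$ satisfy
\[
a_n^Tx_n\le(1+2r^{1/3})f(a_n)\|x_n\|.
\]
Summing over $n$ and using Cauchy--Schwarz, we conclude that $\mathcal{E}(X)\le(1+2r^{1/3})^2E_b(L)$.

\emph{Step 3: upper bound for $A=X$.} Here let $z$ be the entrywise maximum of the $u_k$, so that $\|z\|^2\le K$ and $z^Tu_k\ge1$. A normalized column $x=Uc$ of $A$ has $f(x)\ge\|c\|_1/\sqrt K$. Then \eqref{maurey} with $a=x$ gives $1\le f(x)^2+rf(x)^4$, so $f(x)^{-2}\le1+\sqrt r$. Therefore $\|A\|_F^2\le(1+\sqrt r)E_b(L)$.

\emph{Step 4: lower bound for general $A$.} Let $t=1/\ln L=h/K$, so that $L^t=e$. For $0<\alpha<1$ put
\begin{equation}\label{theta}
\theta_\alpha=\alpha t\ln(1/\alpha)\le\alpha^{1-t}-\alpha .
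\end{equation}
Take $\alpha=\Phi^{-1/3}$, $\beta=1/(K\alpha)$ and $\rho^2=\theta_\alpha$. By \eqref{phi}, we have $\beta\le\alpha$ and
\[
\Phi^{2/3}/3\le K\rho^2\le\Phi^{2/3}=K\beta/\alpha .
\]
So Lemma~\ref{test} applies, and gives $E_d\ge\Phi^{2/3}/12$ and $E_b(L)\le e$.

\emph{Step 5: lower bound for factorizable $A$.} Keep $t$ and take $\alpha=\Phi^{-1/2}$. By \eqref{phi}, $1/\theta_\alpha\le2K\alpha$. Let $A_0$ be the $K\times2^K$ matrix with rows $(\phi_k^\alpha)^T$. It factors as $IA_0$, so $E_d=\|A_0\|_F^2\ge K$.

Let $q$ be a unit vector supported on $T$, and write $\hat q_S=q^T\psi^\alpha_S$. The triangle inequality, Cauchy--Schwarz and Lemma~\ref{sse} give
\begin{align*}
\|A_0q\|^2&\le\Big(\Big(\sum_k\hat q_{\{k\}}^2\Big)^{1/2}+\sqrt{K\alpha}\,|\hat q_\emptyset|\Big)^2\\
&\le(\theta_\alpha^{-1}+K\alpha)\Big(\theta_\alpha\sum_k\hat q_{\{k\}}^2+\hat q_\emptyset^2\Big)\\
&\le3K\alpha\,\mu_\alpha(T)^{1-t}.
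\end{align*}
Summing over at most $L$ disjoint supports, we obtain $E_b(L)\le3eK\Phi^{-1/2}$.
\end{IEEEproof}

In particular, any polynomial number of clusters leaves the exponents $2/3$ and $1/2$ unchanged.

From now on, $A_0$ is the matrix of Step 5 built for $L=K$. It has only $K$ rows, so $E_a(L)=E_a\le E_b=O(\sqrt K)$ for all $L\ge K$. This completes the last row of Table~\ref{tab}.

The same matrix shows that pairwise approximate orthogonality does not imply a good clustering. In the exact factorization $B=I$, $C=A_0$, the columns of $B$ are orthogonal, and any two rows of $C$ have cosine $\alpha/(1+\alpha)=O(K^{-1/2})$. Yet $K$ item clusters explain only a fraction $O(K^{-1/2})$ of the energy.

\subsection{Orthogonality constraints on $B$}
Transposing $A$ gives Theorems~\ref{one} and~\ref{many} for $E_c$. However, the worst cases for items and for features cannot occur on the same matrix: one of the two sides always costs at most $\sqrt K$.

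\begin{theorem}\label{sides}
Every $A\ge0$ satisfies
\[
E_d\le\sqrt{K\,E_bE_c}\quad\text{and}\quad\max(E_b,E_c)\le\sqrt K\,E_a .
\]
Both bounds are sharp up to absolute constants.
\end{theorem}
\begin{IEEEproof}
Given $X$, keep $f$ and $y_k$ from the proof of Theorem~\ref{one}, and put $g_i=\max_k(Av_k)_i$. Then $\|f\|^2\le E_b$ and $\|g\|^2\le E_c$. As in \eqref{yk}, $y_k\le v_k^Tf$ and $y_k\le g^Tu_k$. Hence
\begin{align*}
\langle A,X\rangle^2&\le\Big(\sum_kw_k\Big)\sum_kw_ky_k^2\le\sqrt K\|X\|_F\;g^TXf\\
&\le\sqrt{KE_bE_c}\,\|X\|_F^2 .
\end{align*}
This is the first bound. Its sharpness is shown in Section~\ref{graphs}.

For the second, take optimal $q_l$ in \eqref{Eb} with $L=K$. Let $Z$ have columns $Aq_l$, and put $\zeta_i=\max_lZ_{il}$. Keep one largest entry in each row of $Z$, set the others to zero, and normalize the nonzero columns. This produces nonnegative orthonormal $p_l$ with $\sum_l(p_l^TAq_l)^2=\|\zeta\|^2$. Thus $\|\zeta\|^2\le E_a$, and
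\[
E_b=\|Z\|_F^2\le\zeta^TA\sum_lq_l\le\|\zeta\|\,\|A\|_2\sqrt K\le\sqrt K\,E_a .
\]
The bound for $E_c$ follows by transposition. For sharpness, $A_0$ has $E_c\ge K$ and $E_a\le E_b=O(\sqrt K)$.
\end{IEEEproof}

This settles the order of every pairwise comparison among the four problems. The worst-case ratio of $E_d$ to each of $E_a,E_b,E_c$ is $\Theta(K^{2/3})$. The worst-case ratios of $E_b$ and $E_c$ to $E_a$, and to each other, are $\Theta(K^{1/2})$. The remaining ratios are at most $1$ by \eqref{chain}.

\subsection{No nonnegativity constraint on $B$ and $C$}
If the signs of $B$ and $C$ are also free, the optimal value is $E_s$. The trivial bound $K$ then becomes sharp, or sharp up to a logarithm.

\begin{theorem}\label{svd}
The supremum of $E_s/E_a(L)$ over $A\ge0$ is $\Theta(K)$ for every $L\ge K$. For $L$ and $h$ as in Theorem~\ref{many}, the supremum of $E_s/E_b(L)$ is $\Theta(h)$.
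\end{theorem}
\begin{IEEEproof}
Lemma~\ref{test} with $\alpha=\beta=\rho=1/4$ and $t=1/2$ gives $E_s\ge K/16$ and $E_a(L)=1$. Together with \eqref{chain}, this proves the first claim. With $\alpha=\beta=1/e$, $t=1/\ln L$ and $\rho^2=t/e$, the lemma and \eqref{theta} give $E_s\ge h/e$ and $E_b(L)\le e$.

For the remaining upper bound, add zero rows so that $M\ge K$. Let $\Pi$ project onto the span of $K$ leading left singular vectors, and let $m=\lfloor\log_2L\rfloor\le K$. Choose a uniformly random orthonormal system $o_1,\ldots,o_m$ in this span. As centers, take the entrywise absolute values of the $2^m$ vectors $m^{-1/2}\sum_j\pm o_j$.

For $a\ge0$, the largest inner product with a center satisfies $f(a)\ge m^{-1/2}\sum_j|o_j^Ta|$. A coordinate of a uniform unit vector in $\mathbb{R}^K$ has mean absolute value at least $\sqrt{2/(\pi K)}$. By Jensen's inequality,
\[
E_b(L)\ge\sum_n\mathbb{E}\big[f(a_n)^2\big]\ge\frac{2m}{\pi K}\sum_n\|\Pi a_n\|^2\ge\frac{E_s}{\pi h},
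\]
where the last step uses $2m\ge\ln L$.
\end{IEEEproof}

\section{Unipartite and directed graph cases}\label{graphs}
The affinity matrix of an undirected graph is symmetric, so $E_b=E_c$. Theorem~\ref{sides} then gives
\begin{equation}\label{sym}
E_d\le\sqrt K\,E_b ,
\end{equation}
whether or not the matrix is factorizable. To see that this is sharp, take $\alpha=\beta=K^{-1/2}$, $\rho^2=\alpha/2$ and $t=1/\ln K$ in Lemma~\ref{test}. The matrix is symmetric and positive semidefinite, and $\alpha^{1-t}-\alpha=(\sqrt e-1)\alpha\ge\rho^2$. Hence $E_d\ge\sqrt K/8$ and $E_b=E_c\le e$. This also proves the sharpness of the first bound in Theorem~\ref{sides}.

All matrices in Lemma~\ref{test} are square, so they are affinity matrices of weighted directed graphs, with loops allowed. The worst-case value of $E_d/E_b$ is thus $\Theta(K^{2/3})$ for directed graphs and $\Theta(K^{1/2})$ for undirected ones. Replacing a directed affinity matrix $V$ by $V+V^T$, as proposed in \cite{MF}, secures the better guarantee \eqref{sym} for the symmetrized objective.

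\section{Related works}
The closest works are those of Ding et al.~\cite{DHS} and Mirzal and Furukawa \cite{MF}, who argue that NMF factors remain approximately orthogonal when orthogonality is not imposed. Neither bounds the gap between the constrained and unconstrained optima. We know of no earlier bound on $E_d/E_a$ or $E_d/E_b$, valid for all data, of smaller order than $K$.

The interpretation of orthogonal NMF as clustering is due to Ding et al.~\cite{DLPP}, and the form \eqref{centers} to Pompili et al.~\cite{Pompili}. Asteris et al.~\cite{APD} and Charikar and Hu \cite{CH} give approximation algorithms whose benchmark is the best \emph{orthogonal} factorization, whereas ours is the standard NMF. Liu and Tan \cite{LT} bound the error of a cluster-based NMF under a geometric assumption on the data.

Several of our tools are known. Inequality \eqref{weights} underlies the nonnegative rank bounds of Fawzi and Parrilo \cite{FP}, and \eqref{maurey} is Maurey's method \cite{Pisier}. The noisy cube, analyzed by hypercontractivity, is the standard source of gaps between eigenvalues and multiway cuts \cite{LOT,LRTV}, and the lower bounds in Theorem~\ref{svd} adapt that idea. To reach the exponent $2/3$ for NMF, we give the rows and columns different biases, with $\beta$ of order $\alpha^2$.

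\section{Conclusion}
Every rank-$K$ NMF can be rounded to a clustering of items, of features, or of both that retains a fraction $\Omega(K^{-2/3})$ of its explained energy, and this order is optimal. The optimal exponent becomes $1/2$ for factorizable data, for one-sided clustering of symmetric data, and when one may choose which side to cluster. The SVD admits no exponent below $1$. These results concern objective values in the worst case over all dimensions, and they do not assert recovery of ground-truth labels. Our extremal matrices have $2^K$ columns, and we have not determined the smallest possible examples or the best constants.

\end{document}
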